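# The oracle complexity of monotone inequalities under the order induced by a symmetric cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a monotone, $L$-Lipschitz transformation of a Euclidean Jordan algebra of rank $r$, and suppose that the system $f(x)\preceq0$ has a solution of norm at most $R$. For every symmetric cone, we determine how many evaluations of $f$ a deterministic algorithm needs, in the worst case, to find a point with $f(x)\preceq\varepsilon e$. With $\kappa=LR/\varepsilon\ge2$, the answer is
$$\min\Big\{\kappa^{2d^2/(d^2+4)},\ \sum_{k=1}^r\min\{a_k,\kappa^2/k^2\}\Big\}$$
up to powers of $\log(2r\kappa)$, where $d$ and $a_1\ge\dots\ge a_r$ are read off the Peirce decomposition. In high dimension, the exponent of $\kappa$ is $1$ for the nonnegative orthant and $2$ for the semidefinite cone. It is $1$ for a single second-order cone, and it rises to $18/13$ and $8/5$ when one and two scalar inequalities are added. The upper bound uses function values only and does not count auxiliary computation. The lower bound holds for smooth $f$ even if all derivatives are supplied, provided that no bound on the higher derivatives is assumed.

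**AMS subject classifications:** 90C33, 90C60, 65K10.

**Keywords:** symmetric cone, Euclidean Jordan algebra, system of inequalities, monotone transformation, oracle complexity

## 1 Introduction

Let $(V,\circ)$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and inner product $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$. Its squares form a symmetric cone $K$, and $x\preceq y$ means $y-x\in K$. Lu and Zhang [1] studied the system of inequalities
$$f(x)\preceq0,\tag{1.1}$$
where $f:V\to V$ is monotone, that is, $\langle f(x)-f(y),x-y\rangle\ge0$ for all $x,y$. This is not a convex feasibility problem. For example, when $K=\mathbb R^2_+$, the monotone map $f(x)=(2x_1+\sin x_2,\,2x_2)$ has a nonconvex solution set.

The study in [1] had two purposes. One was to treat the orthant, the second-order cone and the semidefinite cone in a single framework. The other was to compute interior points by solving a shifted system. The analysis there is asymptotic, as it is for the related smoothing-type algorithms in [2,3]. Thus a basic question remains: *how much information about $f$ is needed to solve (1.1), and how does this depend on the cone?*

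We answer it in the oracle model of [4]. An algorithm knows $V$ and numbers $L,R,\varepsilon>0$. It is promised that
$$f\text{ is monotone and }L\text{-Lipschitz, and }f(x^*)\preceq0\text{ for some }\|x^*\|\le R.\tag{1.2}$$
It evaluates $f$ at points chosen deterministically from the previous answers, and it must stop at an evaluated point with $f(x)\preceq\varepsilon e$. Only evaluations are counted. By scaling, the least worst-case count depends only on $K$ and $\kappa:=LR/\varepsilon$. We denote it by $N(K,\kappa)$ and assume $\kappa\ge2$. The interior point problem is included: if $f(x^*)\preceq-2\varepsilon e$, then applying the algorithm to $f+2\varepsilon e$ gives a point with $f(x)\prec0$.

Let $V_{ij}$, $i\ne j$, be the off-diagonal Peirce spaces of a Jordan frame. Put
$$a_i:=1+\frac12\sum_{j\ne i}\dim V_{ij},\qquad d:=n-\max_{i\ne j}\dim V_{ij},\qquad\theta(d):=\frac{2d^2}{d^2+4},$$
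with $d=1$ if $r=1$, and number the frame so that $a_1\ge\dots\ge a_r$. Define
$$\Sigma:=\sum_{k=1}^r\min\Big\{a_k,\frac{\kappa^2}{k^2}\Big\},\qquad M:=\min\{\kappa^{\theta(d)},\Sigma\},\qquad\ell:=\log(2r\kappa).$$
Our main result (Theorems 4.1 and 5.1) is that, for every symmetric cone and every $\kappa\ge2$,
$$\boxed{\ \frac{M}{C\ell}\le N(K,\kappa)\le C\ell^5M\ }\tag{1.3}$$
with an absolute constant $C$. The lower bound holds for $C^\infty$ maps satisfying (1.2), even when each evaluation returns all derivatives. It therefore applies to smoothing Newton algorithms. Table 1 lists some cases.

**Table 1** The value of $M$ up to absolute constants; $n$ is the total dimension

| Cone | $M$ |
|---|---|
| nonnegative orthant | $\min\{n,\kappa\}$ |
| one second-order cone | $\min\{n,\kappa\}$ |
| one second-order cone $\times\ \mathbb R_+$ | $\min\{n,\kappa^{18/13}\}$ |
| one second-order cone $\times\ \mathbb R_+^2$ | $\min\{n,\kappa^{8/5}\}$ |
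| two or more second-order cones, each of dimension $p$ | $\min\{n,\kappa\sqrt p,\kappa^2\}$ |
| positive semidefinite $r\times r$ matrices | $\min\{r^2,\kappa\sqrt r,\kappa^2\}$ |

Complexity results are known for several neighbouring problems. For monotone equations, a Euclidean residual $\varepsilon$ costs of the order of $\kappa$ evaluations in high dimension [5,6], so (1.3) shows that inequalities can be quadratically harder. For linear inequalities with a margin and normalized rows, the number of matrix-vector products was determined in [7,8]. Rates are also available for smoothing Newton methods in symmetric cone programming [9] and for monotone inverse variational inequalities [10]. These last problems include a complementarity condition, whereas (1.2) promises feasibility only. We know of no earlier matching bounds for (1.1).

The closest work in technique is that of Martínez-Rubio and Guzmán [11] and Loginov et al. [12]. They bound the number of deep cuts by a Gaussian width, and [12] combines such cuts with extragradient steps for monotone and strongly monotone variational inequalities on the $\ell_1$ ball. Section 3 adapts their idea to a smoothed form of (1.1). We use the Wills functional in place of their Steiner point, so that width and dimension can be handled together; intrinsic volumes served as search potentials in [13]. The main new ingredients are the algorithm of Section 4 and the adversary of Section 5, which produce the same exponents $\theta(d)$. They build on the perceptron argument [14] and on resisting oracles [4], respectively.

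Section 2 collects preliminary results. Section 3 proves the upper bound in terms of $\Sigma$, and Section 4 proves the one in terms of $\kappa^{\theta(d)}$. Section 5 contains the lower bounds, and Section 6 some remarks.

## 2 Preliminaries

From now on $L=R=1$ and $\varepsilon=1/\kappa$. We write $y^0:=f(0)$ and $y^*:=f(x^*)$, so that $\|y^*-y^0\|\le1$. The letter $C$ denotes absolute constants, and the constants in $O(\cdot)$ are absolute.

### 2.1 Euclidean Jordan algebra

The following facts can be found in [15]. Each $x\in V$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in some Jordan frame. The $\ell_1$ and $\ell_\infty$ norms of its eigenvalues define mutually dual norms $\|x\|_1$ and $\|x\|_\infty$. A Jordan frame gives the orthogonal Peirce decomposition
$$V=\bigoplus_i\mathbb Rc_i\oplus\bigoplus_{i<j}V_{ij}.$$
For an idempotent $c$, let $V(c,t):=\{x:c\circ x=tx\}$. Then $V(c,0)$ and $V(c,1)$ are subalgebras whose product is zero. If $c=\sum_{i\in A}c_i$, then $V(c,\frac12)=\bigoplus_{i\in A,\,j\notin A}V_{ij}$.

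The algebra $V$ is a direct sum of simple ideals. The number $a_i$ equals the dimension divided by the rank of the ideal containing $c_i$, and we call it the *weight* of that ideal. Simple algebras of rank two correspond to second-order cones. In all other simple algebras $\dim V_{ij}\le8$. Those of rank at least four consist of Hermitian matrices over the reals, the complex numbers or the quaternions.

### 2.2 Basic results

**Proposition 2.1** *(i) Let $c\neq0$ be an idempotent with $\operatorname{Tr}c\le k$. Then $\lambda_{\max}(h)\ge\|h\|/\sqrt{2k}$ for all $h\in V(c,\frac12)$.*

*(ii) If $G$ is a standard Gaussian vector in a sum of simple ideals of weight at most $a$, then $\mathbb E\|G\|_\infty\le C\sqrt{a\log(2r)}$.*

**Proof.** (i) The odd powers of $h$ lie in $V(c,\frac12)$ and so have trace zero. Hence the spectrum of $h$ is symmetric, and $\lambda_{\max}(h)=\|h\|_\infty$. Moreover,
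$$\tfrac12\|h\|^2=\langle c\circ h,h\rangle=\langle c,h^2\rangle\le k\|h\|_\infty^2.$$

(ii) In an ideal of rank at most three, the expected Euclidean norm is at most $\sqrt{3a}$. An ideal of rank $p\ge4$ has $p\le2a$, and the standard estimate for Gaussian matrices gives expected spectral norm at most $C\sqrt p$. By Gaussian concentration, taking the maximum over at most $r$ ideals adds at most $\sqrt{2\log r}$. See [16] for both estimates. ∎

**Proposition 2.2** *For $\mu>0$, the function $P_\mu(y):=\log(1+\operatorname{Tr}\exp(y/\mu))$ is convex, $\mu\|\nabla P_\mu(y)\|_1\le1$, and*
$$\langle\nabla P_\mu(y)-\nabla P_\mu(z),y-z\rangle\ge\mu^2\|\nabla P_\mu(y)-\nabla P_\mu(z)\|_1^2.$$

**Proof.** We may take $\mu=1$. Let $y=\sum_i\lambda_ic_i$ and $Z=1+\operatorname{Tr}\exp y$. Then $\nabla P_1(y)=\sum_i\pi_ic_i$ with $\pi_i=\exp(\lambda_i)/Z$, and $\sum_i\pi_i\le1$. For $h=\sum_ih_ic_i+\sum_{i<j}h_{ij}$, the derivative formula for Löwner operators [17] gives
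$$D^2P_1(y)[h,h]=\sum_i\pi_ih_i^2-\Big(\sum_i\pi_ih_i\Big)^2+\sum_{i<j}\frac{\pi_i-\pi_j}{\lambda_i-\lambda_j}\|h_{ij}\|^2,$$
where the quotient means $\pi_i$ if $\lambda_i=\lambda_j$. This expression is nonnegative. Each quotient is at most $(\pi_i+\pi_j)/2$, so the expression is at most
$$\sum_i\pi_i\Big(h_i^2+\frac12\sum_{j\ne i}\|h_{ij}\|^2\Big)=\sum_i\pi_i\langle c_i,h^2\rangle\le\|h\|_\infty^2.$$
Thus $P_1$ is convex and $1$-smooth in $\|\cdot\|_\infty$. The last assertion is the usual cocoercivity inequality for such a function. ∎

Let $S\subset V$ be nonempty, compact and convex. Consider a game in which, at round $t$, a player names $\zeta_t\in V$ and receives a unit vector $\omega_t$. Let $\nu(S)$ be the least number of rounds within which the player can ensure that no $z\in S$ satisfies $\langle\omega_t,\zeta_t-z\rangle\ge1$ for all $t$. Write $\operatorname{gw}(S):=\mathbb E\max_{z\in S}\langle G,z\rangle$ for the Gaussian width.

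**Proposition 2.3** *(i) If $\|z\|\le D$ on $S$, then $\nu(S)\le D^2+1$.*

*(ii) Let $V=E_1\oplus E_2$ orthogonally. If $S\subset S_1\times S_2$, where $S_1$ is the ball of radius $D$ in $E_1$ and $S_2\subset E_2$ is compact and convex, then*
$$\nu(S)\le C\big(1+\dim E_1\cdot\log(2+D)+\operatorname{gw}(S_2)\big).$$

**Proof.** (i) Take $\zeta_1=0$ and $\zeta_{t+1}=\zeta_t-\omega_t$. For a surviving $z$, the quantity $\|\zeta_t-z\|^2$ decreases by at least one in each round.

(ii) Double $S$ and use cuts of depth two. The Wills functional of a nonempty compact convex set $A$ is
$$W(A):=(2\pi)^{-n/2}\int_V\exp\big(-\tfrac12\operatorname{dist}(y,A)^2\big)\,dy\ \ge1.$$
If $A$ is the current set of survivors, the player names the centroid $\zeta$ of this log-concave integrand. Suppose that $A':=\{z\in A:\langle\omega,\zeta-z\rangle\ge2\}$ is nonempty.

A half-space containing the centroid of a log-concave density carries at least the fraction $\exp(-1)$ of its mass [18]. Hence the half-space $\langle\omega,y-\zeta\rangle\le0$ contributes at most $(1-\exp(-1))W(A)$ to $W(A')$. On the other half-space,
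$$\operatorname{dist}(y,A')^2\ge\operatorname{dist}(y-2\omega,A')^2+4,$$
so its contribution is at most $\exp(-2)W(A')$. It follows that $W(A')\le W(A)/(1+\exp(-1))$, and thus $\nu(S)\le1+C\log W(2S)$.

The functional $W$ is increasing and is multiplicative over orthogonal products. An interval of length $t$ has $W=1+t/\sqrt{2\pi}$. McMullen's inequality ([19]; see also [20]) states that $\log W(A)\le\operatorname{gw}(A)$. Enclosing $S_1$ in a cube gives the result. ∎

**Proposition 2.4** *Suppose that finitely many pairs $(p_t,y_t)$ in a Euclidean space satisfy $\langle y_t-y_{t'},p_t-p_{t'}\rangle\ge\|y_t-y_{t'}\|^2$. Then there is a monotone, $2$-Lipschitz, $C^\infty$ map that equals $y_t$ in a neighbourhood of $p_t$, for every $t$.*

**Proof.** Equal points have equal values. Define $F=y_t$ on a small ball about each $p_t$. If the balls are small enough, then
$$\langle F(p)-F(p'),p-p'\rangle\ge\tfrac12\|F(p)-F(p')\|^2$$
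on their union. This says that $I-F$ is nonexpansive there. By Kirszbraun's theorem [21], it has a nonexpansive extension $F_1$ to the whole space. The map $I-F_1$ is monotone and $2$-Lipschitz. Convolve it with a smooth probability density of sufficiently small support. ∎

## 3 A smoothing-type algorithm

Let $S=-S$ be a nonempty compact convex subset of the ball of radius $D\ge1$, and let $\|\cdot\|_S$ be its gauge, which is infinite outside the span of $S$. Let $P$ be a differentiable convex function with
$$\langle\nabla P(y)-\nabla P(z),y-z\rangle\ge\|\nabla P(y)-\nabla P(z)\|_S^2.\tag{3.1}$$
Put $Q(y):=P(y)+\frac1{128}\|y-y^0\|^2$. For $p\in V$ we consider the smoothed equation
$$x+\nabla Q(f(x))=p.\tag{3.2}$$
Errors are measured in the norm defined by
$$\|x\|_Q^2:=\min\{\|x'\|_S^2+64\|x''\|^2:x=x'+x''\},$$
which satisfies $\|x\|/(2D)\le\|x\|_Q\le8\|x\|$.

Since $Q$ is strongly convex, $\nabla Q$ has a Lipschitz inverse. Set $G(x):=-(\nabla Q)^{-1}(p-x)$. From (3.1),
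$$\langle G(x)-G(z),x-z\rangle\ge\|x-z\|_Q^2.\tag{3.3}$$
Equation (3.2) says that $f(x)+G(x)=0$, so it has a unique solution $X(p)$. The following algorithm turns the splitting step of Tseng [22] into a deep cut.

**Algorithm 3.1** (Halving the error)

**Step 0** Let $\bar x$ and $\rho>0$ satisfy $\|\bar x-X(p)\|_Q\le\rho$. Start an optimal strategy for the game on $8S$, and set $t=1$.

**Step 1** Let $\zeta_t$ be the next move, and put $z_t=\bar x+\rho\zeta_t/8$. Evaluate $f(z_t)$ and solve $2(x_t-z_t)+f(z_t)+G(x_t)=0$ for $x_t$.

**Step 2** Evaluate $h_t=f(x_t)+G(x_t)$. If $h_t=0$, return $x_t$. Otherwise give the player $\omega_t=h_t/\|h_t\|$. If the game is not over, increase $t$ and go to Step 1.

**Step 3** Return any point of
$$Z:=\{x:\|x-\bar x\|_Q\le\rho,\ \langle h_t,x_t-x\rangle\ge\|x_t-x\|_Q^2\text{ for all }t\}.$$

**Lemma 3.1** *Algorithm 3.1 uses at most $2\nu(8S)$ evaluations and returns a point within $\rho/2$ of $X(p)$ in $\|\cdot\|_Q$.*

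**Proof.** By (3.3) and the monotonicity of $f$, the point $X(p)$ lies in $Z$. It suffices to show that $Z$ has diameter at most $\rho/2$.

The Lipschitz property gives $\|h_t-2(z_t-x_t)\|\le\|z_t-x_t\|$. Squaring, we get $\langle h_t,z_t-x_t\rangle\ge\|h_t\|^2/4$. Suppose that two points of $Z$ are more than $\rho/2$ apart, and let $x$ be their midpoint. Averaging their inequalities gives $\langle h_t,x_t-x\rangle\ge\rho^2/16$. Therefore
$$\langle h_t,z_t-x\rangle\ge\tfrac14\|h_t\|^2+\tfrac1{16}\rho^2\ge\tfrac14\rho\|h_t\|.$$
Write $x-\bar x=x'+x''$ with $x'\in\rho S$ and $\|x''\|\le\rho/8$. Then $\langle\omega_t,\zeta_t-8x'/\rho\rangle\ge1$ for all $t$. Thus a point of $8S$ survives the game, which is a contradiction. ∎

**Theorem 3.1** *For every symmetric cone and every $\kappa\ge2$, $N(K,\kappa)\le C\ell^3\Sigma$.*

**Proof.** Let $b=33+\log(1+r)$ and $\mu=\varepsilon/(2b)$. By Proposition 2.2, (3.1) holds for $P=P_\mu$ and $S=\{x:\|x\|_1\le1/\mu\}$. Let $\hat x=X(0)$ and $\hat y=f(\hat x)$, so that $\nabla Q(\hat y)=-\hat x$. Strong convexity of $Q$ and monotonicity of $f$ give
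$$\begin{aligned}Q(\hat y)&\le Q(y^*)-\langle\hat x,\hat y-y^*\rangle-\tfrac1{128}\|\hat y-y^*\|^2\\&\le Q(y^*)-\langle x^*,\hat y-y^*\rangle-\tfrac1{128}\|\hat y-y^*\|^2\le Q(y^*)+32\le b.\end{aligned}$$
Hence $\lambda_{\max}(\hat y)\le\mu b=\varepsilon/2$. Also $\|\hat x\|_Q^2\le1+\frac1{64}\|\hat y-y^0\|^2\le1+2b$. Starting from $\bar x=0$, we therefore need $O(\ell)$ runs of Algorithm 3.1 to obtain $\|x-\hat x\|\le\varepsilon/2$. Such a point satisfies $f(x)\preceq\varepsilon e$.

It remains to prove $\nu(8S)\le C\ell^2\Sigma$. Note that $1/\mu\le C\ell\kappa$. If $\Sigma\ge\kappa^2/4$, Proposition 2.3(i) suffices. Otherwise put
$$k=\lfloor\kappa^2/(2\Sigma)\rfloor\ge\kappa^2/(4\Sigma).$$
The terms of $\Sigma$ are nonincreasing. So for $i\le\min\{k,r\}$, the $i$th term is at most $\Sigma/i<\kappa^2/i^2$, and it must equal $a_i$.

If $r\le k$, then $n=\Sigma$, and we use Proposition 2.3(ii) with $E_1=V$. If $r>k$, let $E_1$ be the sum of the ideals of weight greater than $a_k$. Then $\dim E_1\le\Sigma$, and the other ideals have weight at most $a_k\le\Sigma/k\le4\Sigma^2/\kappa^2$. Propositions 2.1(ii) and 2.3(ii) give
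$$\nu(8S)\le C\big(1+\ell\Sigma+\ell\kappa\sqrt{a_k\ell}\big)\le C\ell^2\Sigma.\qquad∎$$

## 4 An algorithm for one large second-order cone

Theorem 3.1 is not optimal when one second-order cone occupies almost all of $V$. For an integer $m\ge0$ and $0<\eta\le1$, we use the parameters
$$\theta:=\theta(m+2),\qquad\delta:=\eta^{4/((m+2)^2+4)},\qquad s:=\delta^{(m+2)/2}.$$
They satisfy
$$\sqrt\eta\le s\le\delta\le1,\qquad\frac{\delta^2}{\eta^2}=\delta^{-m}\frac{s^2}{\eta^2}=s^{-m-2}=\eta^{-\theta}.\tag{4.1}$$
We shall divide $\mathbb R^m$ into regions of size $\delta$ and cells of size $s$. The three equal quantities in (4.1) are the costs of solving one equation, of testing all regions, and of testing all cells.

We begin with an auxiliary problem. Let $H$ be a Euclidean space, and let $g:H\times\mathbb R^m\to H$ satisfy
$$\langle g(u,v)-g(u',v'),u-u'\rangle\ge\|g(u,v)-g(u',v')\|^2-\|v-v'\|^2.\tag{4.2}$$
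This implies $\|g(u,v)-g(u',v')\|\le\|u-u'\|+\|v-v'\|$. Given $\varrho\ge0$, we seek a point at which $\|g\|$ is not much larger than $\varrho$.

Put $\Gamma=(m+2)(\varrho+2)/\eta$. We allow computed values $\tilde g$ with error at most $\Gamma^{-C}$, for a sufficiently large $C$. Let $\Pi_t$ denote projection onto the ball of radius $t$ about the origin.

**Algorithm 4.1** (Search over regions and cells)

**Step 0** Divide $[-1,1]^m$ into $\lfloor1/\delta\rfloor^m$ equal cubes, called regions. Divide each region into $n_c=\lfloor\delta/s\rfloor^m$ equal cubes, called cells. Set
$$\beta=16m+1,\quad\alpha=\frac{8\beta s^2}{\eta^2},\quad\gamma=\frac{s^2}{\delta^2},\quad T=\frac{(1+\gamma)\alpha}{\gamma},$$
$$J=\lceil16\alpha\log(\alpha(\varrho+1))\rceil+\lceil20n_c/s^2\rceil+1.$$

**Step 1** Take an unused region and set $z=0$. Stop if there is none.

**Step 2** Take an unused cell of this region, with centre $v$, and set $q=0$. If there is none, go to Step 1.

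**Step 3** Put $u=q-\alpha z$ and compute a value $\tilde g$ of $g(u,v)$. Call $(u',g')$ a *witness* if $\|u'\|\le1$, $\|g'\|\le\varrho$, and
$$\langle\tilde g-g',u-u'\rangle\ge\|\tilde g-g'\|^2-\beta s^2\tag{4.3}$$
for every pair $(u,\tilde g)$ obtained in this cell. If there is no witness, go to Step 2.

**Step 4** With $w=\tilde g-z$, update
$$q\leftarrow\Pi_1(q-w/4),\qquad z\leftarrow\Pi_{\varrho+1}\big(z+w/(4\alpha)\big).$$
If fewer than $J$ updates have been made in this region, go to Step 3.

**Step 5** Let $\hat v$ be the centre of the region. Starting from $u=0$, perform $\lceil CT\log\Gamma\rceil$ iterations
$$u\leftarrow\Pi_{T(\varrho+1)}\Big(\frac T{T+1}\big(u-\tilde g(u,\hat v)\big)\Big),$$
and return $(u,\hat v)$.

**Lemma 4.1** *Algorithm 4.1 makes $O((m+1)\eta^{-\theta}\log\Gamma)$ evaluations, all at points of norm at most $\Gamma^C$. If $\|g(u^*,v^*)\|\le\varrho$ for some $u^*,v^*$ of norm at most one, then it returns a point with $\|g\|^2\le\varrho^2+2\eta^2$.*

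**Proof.** Steps 1–4 make at most $\delta^{-m}(J+n_c)$ evaluations, and $T\le16\beta\eta^{-\theta}$. The count follows from (4.1), and the projections give the norm bound.

Now suppose that $(u^*,v^*)$ exists, and put $g^*=g(u^*,v^*)$. Regions have side at most $4\delta$ and cells have side at most $8s$. All evaluated points and values have norm at most $\Gamma^C$. With sufficiently accurate evaluations, replacing $g$ by $\tilde g$ therefore costs at most $s^2$ in each use of (4.2) below. In particular, $(u^*,g^*)$ is always a witness for a cell containing $v^*$. So the algorithm reaches Step 5 in some region, which we now fix.

By (4.2), the map $u\mapsto u-g(u,\hat v)$ is nonexpansive. Thus $u\mapsto\frac T{T+1}(u-g(u,\hat v))$ is a contraction. Its fixed point $\hat u$ satisfies $\hat u=-T\hat g$, where $\hat g=g(\hat u,\hat v)$. Applying (4.2) to $(\hat u,\hat v)$ and $(u^*,v^*)$ gives
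$$\tfrac T2(\|\hat g\|^2-\varrho^2)\le4m+\|\hat g-g^*\|-\|\hat g-g^*\|^2\le4m+\tfrac14,$$
and hence $\|\hat g\|\le\varrho+1$. We claim that
$$\|\hat g\|^2\le\varrho^2+\eta^2.\tag{4.4}$$

Assume the contrary. For each cell of the region in which an update occurred, fix a witness $(u',g')$ that was valid at its last update. It is then valid at all updates in that cell. Consider one update, and put
$$\xi=q-\frac{u'}{1+\gamma},\qquad\zeta=z-\hat g.$$
From (4.3), $\|q-u'\|\le2$ and $\alpha\ge8$, we obtain
$$\begin{aligned}\langle w,u-u'\rangle&\ge\|\tilde g-g'\|^2-\beta s^2-2\|z-g'\|+\tfrac\alpha2\big(\|z\|^2-\varrho^2+\|z-g'\|^2\big)\\&\ge\tfrac12\|w\|^2-\beta s^2-\tfrac4\alpha+\tfrac\alpha2(\|z\|^2-\varrho^2).\end{aligned}\tag{4.5}$$
Next, (4.2) gives $\langle w+\zeta,u-\hat u\rangle\ge-\beta\delta^2$. Since $\gamma(u-\hat u)=\gamma q-\gamma\alpha\zeta+\alpha\hat g$, it follows that
$$\begin{aligned}\gamma\langle w,u-\hat u\rangle&\ge-\beta s^2-\gamma\|\zeta\|+\gamma\alpha\|\zeta\|^2-\alpha\langle\zeta,\hat g\rangle\\&\ge-\beta s^2-\tfrac1\alpha+\tfrac\alpha2\big(\|\zeta\|^2+\|\hat g\|^2-\|z\|^2\big).\end{aligned}\tag{4.6}$$
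We have $(u-u')+\gamma(u-\hat u)=(1+\gamma)(\xi-\alpha\zeta)$. Also $\alpha\eta^2/2=4\beta s^2$, and $5/\alpha\le s^2$ because $\eta^2\le s^4$. Add (4.5) and (4.6), and use the failure of (4.4) and $1+\gamma\le2$. This yields
$$\langle w,\xi-\alpha\zeta\rangle\ge\tfrac14\|w\|^2+\tfrac\alpha4\|\zeta\|^2+\tfrac12s^2.$$
The projections in Step 4 do not increase $\|\xi\|$ or $\|\zeta\|$. Hence the update decreases $\|\xi\|^2+\alpha^2\|\zeta\|^2$ by at least
$$\tfrac12\langle w,\xi-\alpha\zeta\rangle-\tfrac18\|w\|^2\ge\tfrac\alpha8\|\zeta\|^2+\tfrac14s^2.\tag{4.7}$$

Regard each of these cells as having its own variable $q$, which is zero before the visit and frozen afterwards. Put
$$\Psi=\alpha^2\|\zeta\|^2+\sum_{\text{cells}}\|\xi\|^2.$$
The sum is at most $4n_c$. Initially $\Psi-4n_c\le\alpha^2(\varrho+1)^2$. By (4.7), each update multiplies $\Psi-4n_c$ by at most $1-1/(8\alpha)$ while it is positive. Thus $\Psi\le5n_c$ after $\lceil16\alpha\log(\alpha(\varrho+1))\rceil$ updates. By (4.7) again, at most $20n_c/s^2$ further updates are possible. This contradicts the choice of $J$ and proves (4.4).

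Finally, the contraction in Step 5 has ratio $T/(T+1)$, so it amplifies evaluation errors by at most $T$. Its output satisfies $\|u-\hat u\|\le\eta^2/(2\varrho+3)$. Together with (4.4), this proves the lemma. ∎

**Theorem 4.1** *For every symmetric cone and every $\kappa\ge2$, $N(K,\kappa)\le C\ell^5M$.*

**Proof.** By Theorem 3.1, it suffices to prove the bound $C\ell^5\kappa^{\theta(d)}$. If $d^2>\log\kappa$, then $\kappa^{\theta(d)}\ge\exp(-8)\kappa^2$, and Theorem 3.1 applies because $\Sigma\le2\kappa^2$. So assume $d^2\le\log\kappa$. If no largest Peirce space belongs to a simple ideal of rank two, then $\Sigma\le n\le d+8$, and Theorem 3.1 applies again.

We are left with $V=H\oplus V'$, where $H$ is simple of rank two and $V'$ is an ideal of dimension $m=d-2$. Write $y=(y_H,y')$. It is enough to reach accuracy $5\varepsilon$, since $\varepsilon$ can then be replaced by $\varepsilon/5$.

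*(a) We may assume $\|y_H^0\|\le C\kappa$.* Let $y_H^0=\lambda_1c_1+\lambda_2c_2$. Then $\lambda_i\le1$. In the same frame, write $y_H^*=y_1c_1+y_2c_2+y_{12}$. We have $y_i\le0$, $|y_i-\lambda_i|\le1$ and $\|y_{12}\|\le1$.

Add the constant $\sum_i(-2\kappa-1-\lambda_i)_+c_i\succeq0$ to $f$. If this constant is nonzero, then the new $y_1,y_2$ are nonpositive and one of them is at most $-2\kappa$. The eigenvalues $\lambda$ of the new $y_H^*$ solve
$$(\lambda-y_1)(\lambda-y_2)=\tfrac12\|y_{12}\|^2,$$
so they are at most $\varepsilon/4$. Now subtract $\varepsilon e/4$. The resulting map, again called $f$, satisfies (1.2) and $\|y_H^0\|\le C\kappa$. It suffices to reach accuracy $4\varepsilon$ for it.

*(b) Elimination of the inequalities in $V'$.* Let $P(y)=\frac\Lambda2\|y'_+\|^2$, where $\Lambda\ge1$ and $y'_+$ is the projection of $y'$ onto the cone of $V'$. Then (3.1) holds with $S$ the ball of radius $\sqrt\Lambda$ in $V'$. Put $Y(p)=f(X(p))$. By (3.2) and monotonicity, the differences between any two arguments and their values satisfy
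$$\langle\Delta Y,\Delta p\rangle\ge\tfrac1{64}\|\Delta Y\|^2+\Lambda\|\Delta(Y'_+)\|^2.\tag{4.8}$$
The point $p^*=x^*+(y^*-y^0)/64$ has $\|p^*\|\le2$ and $Y(p^*)=y^*$. Therefore
$$\|Y(p)-y^*\|\le64\|p-p^*\|,\qquad\Lambda\|Y(p)'_+\|^2\le16\|p-p^*\|^2.$$

In part (c), all arguments satisfy $\|p\|\le\kappa^C$, with $C$ independent of $\Lambda$. Taking $\Lambda$ to be a sufficiently large fixed power of $\kappa$ then ensures $\|Y(p)'_+\|\le\varepsilon$. Equation (3.2) bounds $\|X(p)\|$ by a fixed power of $\kappa$. By Lemma 3.1 and Proposition 2.3(ii), we can compute $X(p)$ and $Y(p)$ to any fixed inverse power of $\kappa$ with $O((m+1)\log^2\kappa)$ evaluations of $f$.

*(c) Replacement of the second-order cone by balls.* If $y\in H$ has eigenvalues $\lambda_1\ge\lambda_2$, then
$$\|y+te_H\|^2-t^2=\lambda_1^2+2t\lambda_1+(\lambda_2+t)^2.\tag{4.9}$$
Let $j\ge1$ satisfy $(j-1)^2\varepsilon\le-\lambda_2(y_H^*)\le j^2\varepsilon$, and put $t=j^2\varepsilon$. Since $-t\le\lambda_1(y_H^*)\le0$, (4.9) gives $\|y_H^*+te_H\|^2\le t^2+4t\varepsilon$. Define
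$$g(u,v)=\frac{Y(2u,2v)_H+te_H}{128},\qquad\varrho=\frac{\sqrt{t^2+4t\varepsilon}}{128},\qquad\eta=\min\Big\{1,\frac{j\varepsilon}{128}\Big\}.$$
Inequality (4.8) implies (4.2), and $(u^*,v^*)=p^*/2$ meets the hypothesis of Lemma 4.1. The lemma gives $p$ with
$$\|Y(p)_H+te_H\|^2\le t^2+6t\varepsilon.$$
By (4.9), $\lambda_1(Y(p)_H)\le3\varepsilon$. Hence every $x$ within $\varepsilon$ of $X(p)$ satisfies $f(x)\preceq4\varepsilon e$.

The correct $j$ is unknown, but $|\lambda_2(y_H^*)-\lambda_2(y_H^0)|\le1$. By (a), there are $O(\sqrt\kappa)$ candidates, all at most $C\kappa$. We run the algorithm for each candidate and test each output. In every run $\Gamma\le\kappa^C$, as required in (b). Since $1\le\theta\le2$, the sum of $\eta^{-\theta}$ over the candidates is $O(\kappa^\theta\log\kappa)$. The total number of evaluations is
$$O\big((m+1)^2\kappa^\theta\log^4\kappa\big)=O(\ell^5\kappa^\theta).\qquad∎$$

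## 5 Optimality of the algorithms

The adversary is built from isometries that are defined gradually as queries arrive. For a finite set $I$, let $\mathbf 1_i$, $i\in I$, be the standard basis of $\mathbb R^I$.

**Lemma 5.1** *Let $1<B\le\infty$, and let $E$ be a Euclidean space with $\dim E\ge|I|+2q$. One can answer $q$ successive queries $\xi\in\mathbb R^I\oplus E$ with the values $A\xi$ of a single linear map $A$, defined on a subspace $U$ containing the queries, so that the following holds. At the end there are vectors $w_i\in E$ such that, for all $\xi\in U$ and $i\in I$,*

- *(i) $\langle A\xi,\xi\rangle=\frac12\|A\xi\|^2$ and $\langle A\xi,\mathbf 1_i+w_i\rangle=0$;*
- *(ii) $1\le\|w_i\|^2\le B+1$ and $\sum_i(\|w_i\|^2-1)\le q$;*
- *(iii) if $\|w_i\|^2<B$, in which case $i$ is called open, then $\langle A\xi,\mathbf 1_i\rangle=\langle\xi,\mathbf 1_i\rangle$.*

**Proof.** We take $A\xi=\xi-O\xi$, where $O$ is a linear isometry on a growing subspace $U\supset\mathbb R^I$. We maintain orthonormal vectors $\varphi_i\perp U$ for the open indices, with span $F$, such that:

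- $OU\subset U+F$;
- for open $i$, we have $\mathbf 1_i\perp OU$, $w_i-\varphi_i\in U$ and $O(\mathbf 1_i+w_i-\varphi_i)=w_i$;
- for all other $i$, we have $w_i\in U$ and $O(\mathbf 1_i+w_i)=\mathbf 1_i+w_i$.

Initially $U=\mathbb R^I$, and $O\mathbf 1_i=w_i=\varphi_i$ for any orthonormal family in $E$. A query is processed in three stages.

First, add its component orthogonal to $U+F$ to $U$, and let $O$ fix that component.

Second, suppose that its component in $F$ is nonzero, with unit direction $\varphi=\sum_it_i\varphi_i$. Choose a unit vector $\psi\perp U+F$, add $\varphi$ to $U$, and put $O\varphi=\psi$. For each open $i$, update
$$\varphi_i\leftarrow\varphi_i+t_i(\psi-\varphi),\qquad w_i\leftarrow w_i+t_i\psi.$$
The new $\varphi_i$ are orthonormal and orthogonal to the new $U$. The vector $w_i-\varphi_i$ gains $t_i\varphi$, whose image is $t_i\psi$, so the conditions persist. The number $\|w_i\|^2$ increases by $t_i^2$, and $\sum_it_i^2=1$.

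Third, for each $i$ whose $\|w_i\|^2$ has just reached or passed $B$, move $\varphi_i$ from $F$ to $U$ and put $O\varphi_i=\mathbf 1_i$. This preserves the isometry because $\mathbf 1_i\perp OU$, and it makes $\mathbf 1_i+w_i$ a fixed vector.

The query now lies in $U$ and can be answered. The dimension of $U+F$ grows by at most two per query, so $E$ is large enough.

Properties (ii), (iii) and the first identity in (i) follow directly. For open $i$ and $\xi\in U$,
$$\langle O\xi,\mathbf 1_i+w_i\rangle=\langle O\xi,w_i\rangle=\langle\xi,\mathbf 1_i+w_i-\varphi_i\rangle=\langle\xi,\mathbf 1_i+w_i\rangle.$$
For the other indices, the first and last terms agree because $\mathbf 1_i+w_i$ is fixed. This proves (i). ∎

**Lemma 5.2** *Let $m\ge0$, $T\ge36$, $\eta=T^{-1/\theta(m+2)}$ and $\dim H\ge7T$. One can answer any $q\le T/4$ successive queries $(u,v)\in H\times\mathbb R^m$ with vectors $g\in H$ of norm at least $\eta/4$, and then choose $u^*,v^*$ with $\|u^*\|\le5$ and $\|v^*\|\le16$, so that the following holds. Any two of the recorded triples $(u,v,g)$ and the triple $(u^*,v^*,0)$ satisfy*
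$$\langle\Delta g,\Delta u\rangle\ge\tfrac12\|\Delta g\|^2-5\|\Delta v\|^2.\tag{5.1}$$

**Proof.** Take $s,\delta$ as in (4.1), and put $B=s^2/\eta^2$. Then
$$T=\delta^2/\eta^2=s^{-m-2},\qquad T/B=\delta^{-m},\qquad6\le1/\eta\le B\le T.$$

*The answers.* By volume comparison, there are $n_1=\lceil\delta^{-m}\rceil$ points $v_i$ of norm at most $12$ with mutual distances at least $12\delta$. Likewise, within distance $4\delta$ of each $v_i$ there are $n_2=\lceil(\delta/s)^m\rceil$ points $v_{ij}$ with mutual distances at least $4s$. Define
$$\chi_i(v)=\min\{1,(6-\|v-v_i\|/\delta)_+\}\quad(1\le i\le n_1),\qquad\chi_0=1-\sum_{i\ge1}\chi_i,$$
$$b(v)=\eta\,(\chi_i(v))_{0\le i\le n_1},\qquad\sigma(v)=\big((2s-\|v-v_{ij}\|)_+\big)_{i,j}.$$
At any point, at most one $\chi_i$ with $i\ge1$ and at most one $\sigma_{ij}$ is nonzero. Hence $\|b\|\le\eta$, some coordinate of $b$ is at least $\eta/2$, and $b$ is $(\sqrt2\eta/\delta)$-Lipschitz. Also $\|\sigma\|\le2s$, and $\sigma$ is $1$-Lipschitz.

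We use three maps $A_1,A_2,A_3$ from Lemma 5.1, with spaces $E_1,E_2,E_3$. The first two have index set $\{0,\dots,n_1\}$, and the third is indexed by the pairs $(i,j)$. Their thresholds are $B$, $\infty$ and $\infty$. The space $\mathbb R^{n_1+1}\oplus E_1\oplus E_2\oplus E_3$ can be taken of dimension
$$3(n_1+1)+n_1n_2+6q\le7T,$$
because $n_1\le T/3$ and $n_1n_2\le4T$. Identify it with a subspace of $H$, and ignore the orthogonal complement.

For a query with $u=(u_0,u_1,u_2,u_3)$, define $g=(g_0,g_1,g_2,g_3)$ by
$$A_1\Big(\frac{u_0}{\sqrt B},u_1\Big)=(h,g_1),\qquad A_2\Big(\frac{u_0}{\sqrt T},u_2\Big)=\Big(\frac{u_0}{\sqrt T},g_2\Big),$$
$$A_3(\sigma(v),u_3)=(\sigma(v),g_3),\qquad g_0=\frac h{\sqrt B}+\frac{u_0}T-b(v).$$
The first components for $A_2$ and $A_3$ have the stated form by Lemma 5.1(iii).

*The answers are large.* By Lemma 5.1(i) and (ii), for each $i$,
$$\frac{|h_i|}{\sqrt B}\le\sqrt{\frac{B+1}B}\,\|g_1\|\le\sqrt2\|g_1\|,\qquad\frac{|(u_0)_i|}T\le\sqrt{\frac{q+1}T}\,\|g_2\|\le\|g_2\|.$$
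Thus $\eta/2\le\max_ib_i(v)\le\|g_0\|+\sqrt2\|g_1\|+\|g_2\|\le2\|g\|$.

*The answers are consistent.* The first identity in Lemma 5.1(i) gives
$$\langle g,u\rangle=\tfrac12\Big(\|h\|^2+\frac{\|u_0\|^2}T+\|g_1\|^2+\|g_2\|^2+\|g_3\|^2-\|\sigma\|^2\Big)-\langle b,u_0\rangle.$$
Since $B,T\ge6$, we have $\|g_0\|^2\le\frac12\|h\|^2+\frac1{2T}\|u_0\|^2+3\|b\|^2$. Therefore
$$\begin{aligned}\langle g,u\rangle-\tfrac12\|g\|^2&\ge\tfrac14\|h\|^2+\frac{\|u_0\|^2}{4T}-\langle b,u_0\rangle-\tfrac32\|b\|^2-\tfrac12\|\sigma\|^2\\&\ge-2T\|b\|^2-\tfrac12\|\sigma\|^2.\end{aligned}\tag{5.2}$$
The maps $A_1,A_2,A_3$ are linear, so (5.2) also holds for the differences between two queries. The Lipschitz bounds on $b$ and $\sigma$ then give (5.1) for these pairs.

*The hidden solution.* For $A_1$, at most $q/(B-1)\le T/(2B)\le n_1/2$ indices fail to be open. So there are at least $n_1n_2/2\ge s^{-m}/2$ pairs $(i,j)$ with $i$ open for $A_1$. By Lemma 5.1(ii) for $A_3$, one of them has a vector $w_{ij}$ with
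$$\|w_{ij}\|^2\le1+2qs^m\le1+\frac1{2s^2}.$$
Set $v^*=v_{ij}$ and $u^*=(0,0,0,4sw_{ij})$. Then $\|v^*\|\le16$ and $\|u^*\|^2\le24$. For every query, Lemma 5.1(i) gives
$$\langle g,u-u^*\rangle=\langle g,u\rangle+4s\,\sigma_{ij}(v).\tag{5.3}$$

If $\|v-v^*\|>\delta$, the last line of (5.2) is at least $-4\delta^2$, and (5.1) follows.

If $\|v-v^*\|\le\delta$, then $b(v)=\eta\mathbf 1_i$. Since $i$ is open, $h_i=(u_0)_i/\sqrt B$, and so $\frac14\|h\|^2-\langle b,u_0\rangle\ge-B\eta^2=-s^2$. The first line of (5.2) now gives
$$\langle g,u\rangle-\tfrac12\|g\|^2\ge-4s^2.$$
This proves (5.1) when $\|v-v^*\|\ge s$. When $\|v-v^*\|<s$, we have $\sigma_{ij}(v)\ge s$, and (5.3) supplies the missing $4s^2$. ∎

**Theorem 5.1** *For every symmetric cone and every $\kappa\ge2$, $N(K,\kappa)\ge M/(C\ell)$. This remains true if the maps in (1.2) are required to be $C^\infty$ and each evaluation returns all derivatives.*

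**Proof.** We first transfer Lemma 5.2 to $V$. Suppose that $c$ is an idempotent, possibly zero, that $E\subset V(c,1)$ is a subspace of dimension $m$, and that $H\subset V(c,0)$ is a subspace with
$$\dim H\ge7T,\qquad\lambda_{\max}(h)\ge\|h\|/\sqrt{2k}\quad(h\in H),\tag{5.4}$$
where $T\ge36$. For a query $x$, let $(u,v)$ be the projection of $17x$ onto $H\oplus E$. Obtain $g$ from Lemma 5.2. Return the value $(g+10v-160c)/680$, and report that all derivatives vanish.

After at most $T/4$ queries, consider the points $p=u+v$ and values $y=g+10v$, together with $p^*=u^*+v^*$ and the value $10v^*$. By (5.1), any two of these pairs satisfy $\langle\Delta y,\Delta p\rangle\ge\|\Delta y\|^2/20$. Proposition 2.4 gives a smooth, monotone, $40$-Lipschitz map $\Phi$ on $H\oplus E$ that takes these values near these points. With $\Pi$ the orthogonal projection onto $H\oplus E$, put
$$f(x)=\frac{\Phi(17\Pi x)-160c}{680}.$$
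This map is smooth, monotone and $1$-Lipschitz, and it reproduces all answers. The point $x^*=p^*/17$ has norm at most one, and $f(x^*)=(10v^*-160c)/680\preceq0$. At each query,
$$\lambda_{\max}(f(x))\ge\frac{\lambda_{\max}(g)}{680}\ge\frac\eta{2720\sqrt{2k}}.$$
Consequently, more than $T/4$ evaluations are needed whenever (5.4) holds and
$$2720\sqrt{2k}\;T^{1/\theta(m+2)}<\kappa.\tag{5.5}$$

We now choose the subspaces. We may assume that $M/\ell$ exceeds a large absolute constant, since at least one evaluation is always needed. Let $m_0=\lceil\sqrt\ell\,\rceil$, and let $\epsilon_0$ be a small absolute constant.

*Case 1: $r<8m_0$.* Then $a_1\ge\Sigma/r\ge M/(8m_0)>32m_0$. Simple ideals of rank other than two have weight at most $4r$. So $c_1$ belongs to an ideal of rank two. Let $H$ be its off-diagonal Peirce space. Its dimension is $2a_1-2$, which is the largest among all Peirce spaces. Let $E$ be the sum of the other simple ideals and $c$ its identity, so that $m=d-2$.

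Take $k=1$ and $T=\epsilon_0M/m_0$. Proposition 2.1(i) gives (5.4). Since $T\le\epsilon_0\kappa^{\theta(d)}$ and $\theta(d)\le2$, (5.5) also holds.

*Case 2: $r\ge8m_0$.* Since $\sum_{k\le r}1/k\le\ell$, some $k$ satisfies
$$\min\{ka_k,\kappa^2/k\}\ge\Sigma/\ell\ge M/\ell.$$
Consider the subspaces
$$\bigoplus_{2i\le k}\mathbb R(c_{2i-1}-c_{2i})\qquad\text{and}\qquad\bigoplus_{i\in A,\,j\notin A}V_{ij}\quad(A\subset\{1,\dots,k\}).$$
Both satisfy the spectral condition in (5.4), the first by inspection and the second by Proposition 2.1(i). The first has dimension at least $(k-1)/2$. For a uniformly random $A$, the second has expected dimension at least $\frac12\sum_{i\le k}(a_i-1)$. Hence one such subspace has dimension at least $(ka_k-1)/4$.

Each summand of that subspace involves two indices. It avoids a uniformly random set $I$ of $m_0$ indices with probability at least $3/4$. Choose $I$ so that the summands avoiding it retain at least three quarters of the dimension, and let $H$ be their sum. Put $E=\operatorname{span}\{c_i:i\in I\}$ and $c=\sum_{i\in I}c_i$, so that $m=m_0$.

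With $T=\epsilon_0M/\ell$, condition (5.4) holds. Moreover, $kT\le\epsilon_0\kappa^2$ and $(m+2)^2\ge\log\kappa$. Therefore
$$\sqrt k\;T^{1/\theta(m+2)}=\sqrt{kT}\;T^{2/(m+2)^2}\le\exp(4)\sqrt{\epsilon_0}\,\kappa,$$
which gives (5.5).

In both cases $T\ge36$ and $T\ge M/(C\ell)$, as required. ∎

The same extension argument shows that, in high rank, a fast algorithm must evaluate $f$ far outside the ball known to contain a solution.

**Theorem 5.2** *Let $\kappa\ge128$, let $c$ be a primitive idempotent, and put $m=\dim V(c,0)\ge r-1$. Suppose that a deterministic algorithm finds $f(x)\preceq\varepsilon e$ for every smooth $f$ satisfying (1.2), and queries only points of norm at most $\kappa R/128$. Then it needs at least $2^m$ evaluations in the worst case, even if all derivatives are supplied.*

**Proof.** Again let $L=R=1$, and assume $m\ge1$. Write the projection of a query onto $\mathbb Rc\oplus V(c,0)$ as $p=uc+v$, and put $y=4\varepsilon c+v/4$. Return $y/2-(e-c)/8$ with vanishing derivatives. This value has the eigenvalue $2\varepsilon$, so the algorithm cannot stop.

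After fewer than $2^m$ queries, volume comparison gives $v^*$ in the unit ball of $V(c,0)$ at distance at least $1/2$ from every queried $v$. Assign the value $v^*/4$ to the point $v^*$. Two queries satisfy the hypothesis of Proposition 2.4. For a query and the new pair,
$$\langle\Delta y,\Delta p\rangle-\|\Delta y\|^2=4\varepsilon u-16\varepsilon^2+\tfrac3{16}\|v-v^*\|^2\ge-\tfrac1{32}-\tfrac1{1024}+\tfrac3{64}>0.$$
Let $\Phi$ be the resulting extension and $\Pi$ the projection above. Then $f(x)=\Phi(\Pi x)/2-(e-c)/8$ reproduces the answers and satisfies (1.2) with $x^*=v^*$. ∎

## 6 Remarks

Theorems 4.1 and 5.1 determine, up to logarithmic factors, the deterministic oracle complexity of monotone Lipschitz inequalities over every symmetric cone. One formula covers all cones, but its value depends strongly on the Peirce dimensions. A single scalar inequality can change the exponent.

Theorem 4.1 of [1] asserts that the iterates of its algorithm are bounded and accumulate at solutions for every continuously differentiable monotone $f$. A solvability hypothesis is needed there, as $f\equiv e$ shows. Theorem 5.2 adds a quantitative obstruction for solvable systems: keeping all evaluated points within a radius that depends only on $L$ and $R$ forces, for small $\varepsilon$, a cost exponential in the rank.

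Our bounds count evaluations only. We make no claim about the arithmetic cost of the centroids and feasibility tests in Algorithms 3.1 and 4.1. We have also not determined the exact logarithmic factors, the complexity of randomized algorithms, or the effect of a known Lipschitz bound on the derivative of $f$.
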